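\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\epis}{epi_s}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ramp}{\overline{\R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Value Functions of Evenly Convex Optimization Problems}
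\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We determine which functions on $\R^n$ are infimum value functions of evenly convex perturbation functions. Those arising from reflexive decision spaces are exactly the convex functions with $F_\sigma$ strict epigraph, redefined as $+\infty$ on an arbitrary family of faces of the domain. As far as duality is concerned, every such problem is equivalent to one in $O(n^2)$ real variables. Whereas one decision variable always suffices in the lower semicontinuous case, for every $k$ we construct a function on $\R^{2k}$ that requires exactly $k$. For a separable nonreflexive decision space the same description holds with analytic sets in place of $F_\sigma$ sets. This yields a characterization of reflexivity and a complete classification of the separable Banach spaces according to the value functions they produce.

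\section{Introduction}

In the perturbational approach to duality, a problem is embedded in a family $\inf_{x\in X}\Phi(x,y)$ indexed by a parameter $y$. Both optimal values and the dual problem are then encoded in the \emph{infimum value function} $p(y)=\inf_{x\in X}\Phi(x,y)$. The projection of $\epi\Phi$ along $X$ records, in addition, whether the infima are attained. Thus a hypothesis on $\Phi$ affects the duality gap and the solvability of the two problems only through the restrictions it imposes on this projection.

The hypothesis studied here is even convexity. Intersections of open halfspaces, the \emph{evenly convex} or \emph{e-convex} sets, go back to Fenchel \cite{F1952}. Functions with e-convex epigraph were introduced in \cite{RVP2011} and given a conjugation scheme in \cite{MLVP2011}, from which a perturbational duality theory was built in \cite{F2015}. Fajardo, Grad and Vidal \cite{FGV} obtained converse duality for a proper e-convex $\Phi$ under their condition $(\overline{\rm C5})$, which asks the projection of $\epi\Phi$ to be e-convex and functionally representable. Their condition suggests a question: \emph{what can this projection be when nothing is assumed about it?} In particular, which convex functions are value functions of e-convex problems, and how does the answer depend on $X$?

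It is well known that even convexity can be lost under projection. Sections and projections of e-convex sets were investigated by Klee, Maluta and Zanco \cite{KMZ2007}, and the theory is collected in \cite{Book}. More recent work deals with DC problems \cite{FV2024} and set-valued functions \cite{F2025}. We are not aware of any description of the sets that do occur as projections. For closed convex sets in finite dimensions the answer is classical, and we believe it goes back to Klee \cite{K1959}: one obtains the convex $F_\sigma$ sets. In Fr\'echet spaces, marginal functions of lower semicontinuous convex functions, and of somewhat more general ones, have been studied for their calculus rules in \cite{ACT1999,S2015}. The e-convex case is of a different nature, since even a planar e-convex set need not be Borel.

Our first aim is to show that, compared with lower semicontinuity, even convexity allows exactly one new operation on value functions, namely the deletion of an arbitrary family of faces, exposed or not, from the domain. Our second aim is to measure the cost of this operation in decision variables. We bound that cost in terms of the directions of the deleted faces and prove that every value of the bound is attained. In particular, no fixed finite number of variables is enough for all $n$. Finally, we identify the value functions produced by every infinite-dimensional separable Banach space. They depend only on whether the space is reflexive.

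Section \ref{se2} fixes the notation and introduces the relation between convex sets on which the results rest. Section \ref{se3} contains the characterization for reflexive spaces and its consequences for duality. The lower bound on the number of variables is proved in Section \ref{se4}. Section \ref{se5} treats nonreflexive spaces and gives the classification, and Section \ref{se6} lists what remains open.

\section{Preliminaries}\label{se2}

Throughout, $X$ is a real Banach space, possibly $\{0\}$, and the parameter space is $\R^n$, with Euclidean norm $|\cdot|$. We write $\conv$, $\cl$, $\aff$ and $\ri$ for convex hull, closure, affine hull and relative interior. The indicator function $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. A \emph{face} of a convex set $D$ is a nonempty convex set $F\subseteq D$ containing both endpoints of every segment of $D$ whose relative interior meets $F$. In finite dimensions $F=D\cap\aff F$, and every point of $D$ lies in the relative interior of a face \cite[Sect.~18]{R1970}. We denote by $B$ the closed unit disc of $\R^2$ and by $T$ its boundary.

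A set $E$ is e-convex if and only if, for every $v\notin E$, some continuous affine function vanishes at $v$ and is positive on $E$. Closed convex sets are e-convex, and the class is stable under intersections and under preimages by continuous affine maps. A function $f$ with values in $\Ramp$ is convex, e-convex or lower semicontinuous (lsc) when $\epi f$ is convex, e-convex or closed, respectively. It is \emph{proper} if it never takes the value $-\infty$ and $\dom f=\{f<+\infty\}$ is nonempty. Its \emph{strict epigraph} is $\epis f=\{(y,r):f(y)<r\}$.

With a proper convex $\Phi:X\times\R^n\to\Ramp$ we associate
\[
p_\Phi(y)=\inf_{x\in X}\Phi(x,y),\qquad P_\Phi={\Pr}_{\R^n\times\R}(\epi\Phi).
\]
The function $p_\Phi$ is convex with nonempty domain, and may take the value $-\infty$. The set $P_\Phi$ is an \emph{upper set}, meaning that it is stable under addition of $\{0\}\times[0,+\infty[$. Moreover,
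\begin{equation}\label{eq:strict}
\epis p_\Phi=P_\Phi+U,\qquad\text{where } U=\{0\}\times\,]0,+\infty[.
\end{equation}
The classes to be determined are
\begin{align*}
\cE_n(X)&=\{p_\Phi:\ \Phi:X\times\R^n\to\Ramp\text{ is proper and e-convex}\},\\
\cL_n(X)&=\{p_\Phi:\ \Phi:X\times\R^n\to\Ramp\text{ is proper, convex and lsc}\}.
\end{align*}
Clearly $\cL_n(X)\subseteq\cE_n(X)$. Both classes can only grow when $X$ is embedded as a closed subspace in a larger space: extend $\Phi$ by $+\infty$ and apply the Hahn--Banach theorem.

The name in the next definition is borrowed from Motzkin's wholefaced sets, which correspond to the case $D=\cl C$.

\begin{definition}
Let $C\subseteq D$ be nonempty convex sets. We call $C$ \emph{wholefaced in} $D$ if $(1-\lambda)c+\lambda d\in C$ for all $c\in C$, $d\in D$ and $0\le\lambda<1$.
\end{definition}

Part i) of the following lemma is a well-known property of e-convex sets, see \cite{Book}.

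\begin{lemma}\label{le:whole}
\begin{enumerate}
\item[i)] A nonempty e-convex set is wholefaced in its closure.
\item[ii)] If $C$ is wholefaced in $D$ and $A$ is linear, then $A(C)$ is wholefaced in $A(D)$.
\item[iii)] A nonempty subset $C$ of a convex set $D\subseteq\R^n$ is convex and wholefaced in $D$ if and only if $D\setminus C$ is a union of faces of $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Let $E$ be e-convex, $c\in E$, $d\in\cl E$ and $0\le\lambda<1$. A continuous affine function that is positive on $E$ is positive at $(1-\lambda)c+\lambda d$, so this point belongs to $E$. Part ii) is immediate.

iii) Let $C$ be wholefaced in $D$ and $y\in D\setminus C$. Take a face $F$ with $y\in\ri F$. If there were $c\in F\cap C$, the segment from $c$ to $y$ could be prolonged beyond $y$ within $F$, giving $y\in C$. Hence $F\subseteq D\setminus C$. Conversely, a face that contains $(1-\lambda)c+\lambda d$, with $c,d\in D$ and $0\le\lambda<1$, also contains $c$. So if $D\setminus C$ is a union of faces and $c\in C$, this point lies in $C$.
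\end{proof}

\begin{definition}
Let $p,q:\R^n\to\Ramp$ be convex and let $\cF$ be a family, possibly empty, of faces of $\dom q$. We say that $p$ is obtained from $q$ by \emph{deleting the faces in} $\cF$ if $p=+\infty$ on $\bigcup\cF$ and $p=q$ elsewhere. The \emph{rank} of $\cF$ is
\[
\rho(\cF)=\dim\spn\{\Pi_F:F\in\cF\},
\]
where $\Pi_F$ is the orthogonal projector whose kernel is the subspace parallel to $\aff F$.
\end{definition}

The matrices $\Pi_F$ are symmetric, so $\rho(\cF)\le n(n+1)/2$.

We refer to \cite{Ke1995} for descriptive set theory. In $\R^N$, the $F_\sigma$ sets are the countable unions of compact sets. The \emph{analytic} sets are the continuous images of Polish spaces. They include the Borel sets, and each nonempty one is a continuous image of $\N^\N$. Both the $F_\sigma$ sets and the analytic sets of Euclidean spaces are stable under finite unions, intersections and products, and under continuous images. They are therefore stable under sums and, by Carath\'eodory's theorem, under convex hulls.

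\section{Value functions on reflexive spaces}\label{se3}

\subsection{The characterization}

We start with the lsc case. The next lemma is the classical fact recalled in the Introduction, stated for epigraphs and proved for completeness.

\begin{lemma}\label{le:closed}
Every nonempty convex $F_\sigma$ upper set $S\subseteq\R^N\times\R$ equals $P_\Phi$ for some proper convex lsc function $\Phi:\R\times\R^N\to\Ramp$.
\end{lemma}
\begin{proof}
Write $S=\bigcup_{j\ge1}S_j$ with $S_j$ nonempty and compact, and put
\[
t_j=j\Big(1+\max_{z\in S_j}|z|\Big),\qquad K=\cl\conv\bigcup_{j\ge1}\big(\{t_j\}\times S_j\big).
\]
Then $|z|\le t$ for all $(t,z)\in K$, and the projection of $K$ on $\R^{N+1}$ contains $S$.

To see that it equals $S$, let $(t,z)\in K$. By Carath\'eodory's theorem, $(t,z)$ is the limit of convex combinations
\[
(t^i,z^i)=\sum_{l=1}^{N+3}\lambda^i_l\,(t_{j(i,l)},z^i_l),\qquad z^i_l\in S_{j(i,l)}.
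\]
Along a subsequence the weights converge and, for each $l$, either $j(i,l)$ is constant and $z^i_l\to z_l\in S$, or $j(i,l)\to\infty$. In the second case $\lambda^i_l(1+|z^i_l|)\le t^i/j(i,l)\to0$. Thus $z$ is a convex combination of the points $z_l$ from the first case, and $z\in S$.

Since $|r|\le t$ for $(t,y,r)\in K$, the convex set $K+\{(0,0,r):r\ge0\}$ is closed and contains no vertical line. It is therefore the epigraph of a proper convex lsc function $\Phi$, and $P_\Phi=S$ because $S$ is an upper set.
\end{proof}

\begin{proposition}\label{pr:lsc}
If $X$ is reflexive, the projection on $\R^N$ of any closed convex subset of $X\times\R^N$ is $F_\sigma$. If moreover $X\ne\{0\}$, then $\cL_n(X)$ consists of the convex functions whose strict epigraph is a nonempty $F_\sigma$ set.
\end{proposition}
\begin{proof}
A closed convex subset of $X\times\R^N$ is a countable union of weakly compact sets, and these have compact projections. The second assertion follows from the first one, \eqref{eq:strict} and Lemma \ref{le:closed}.
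\end{proof}

A strict linear inequality can remove a face only if that face is exposed. To remove the other faces we introduce variables standing for quadratic forms, which is the standard device behind neighborly embeddings and moment relaxations (see, for instance, \cite{KW2008,FGPST}).

\begin{lemma}\label{le:quad}
Let $\cF$ be a family of faces of a convex set $D\subseteq\R^n$, and put $C=D\setminus\bigcup\cF$ and $\rho=\rho(\cF)$. There are a continuous map $\nu:\R^n\to\R^\rho$ and an e-convex set $O\subseteq\R^\rho\times\R^n$ such that
\begin{enumerate}
\item[i)] $(\nu(y),y)\in O$ for all $y\in C$;
\item[ii)] if $(u,y)\in O\cap\conv\{(\nu(d),d):d\in D\}$, then $y\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a basis $\Pi_1,\dots,\Pi_\rho$ of $\spn\{\Pi_F:F\in\cF\}$ and let $\nu(y)=(\langle\Pi_iy,y\rangle)_{i=1}^\rho$. For $F\in\cF$ and $a\in F$, expanding the quadratic form gives an affine function $w_F$ on $\R^\rho\times\R^n$ with
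\[
w_F(\nu(y),y)=\langle\Pi_F(y-a),y-a\rangle=\operatorname{dist}(y,\aff F)^2\qquad(y\in\R^n).
\]
Let $O=\bigcap_{F\in\cF}\{w_F>0\}$. Then i) holds because $D\cap\aff F=F$.

For ii), let $(u,y)=\sum_i\lambda_i(\nu(d_i),d_i)$ be a convex combination with positive weights and $d_i\in D$. Then $y\in D$. If $y\in F$ for some $F\in\cF$, then every $d_i$ lies in $F$, so $w_F(u,y)=0$ and $(u,y)\notin O$.
\end{proof}

\begin{theorem}\label{th:main}
For a convex function $p:\R^n\to\Ramp$ with nonempty domain, the following statements are equivalent.
\begin{enumerate}
\item[i)] $p\in\cE_n(X)$ for some reflexive Banach space $X$.
\item[ii)] $\epis p$ is wholefaced in some convex $F_\sigma$ set.
\item[iii)] $p$ is obtained from a convex function $q$ with $F_\sigma$ strict epigraph by deleting the faces in some family $\cF$.
\item[iv)] $p\in\cE_n(\R^k)$ for $k=n(n+1)/2+1$.
\end{enumerate}
More precisely, iii) implies $p\in\cE_n(\R^{\rho(\cF)+1})$.
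\end{theorem}
\begin{proof}
i)$\Rightarrow$ii). Let $p=p_\Phi$ and $D={\Pr}_{\R^n\times\R}(\cl\epi\Phi)$. The set $D$ is convex, it is $F_\sigma$ by Proposition \ref{pr:lsc}, and $P_\Phi$ is wholefaced in it by Lemma \ref{le:whole}. Since $U$ is convex, $\epis p=P_\Phi+U$ is wholefaced in the convex $F_\sigma$ set $D+U$.

ii)$\Rightarrow$iii). Let $\epis p$ be wholefaced in the convex $F_\sigma$ set $S$, and define $q(y)=\inf\{r:(y,r)\in S\}$. Then $q\le p$, and $\epis q=S+U$ is convex and $F_\sigma$. Projecting on $\R^n$ and using Lemma \ref{le:whole}, we see that $\dom q\setminus\dom p$ is a union of faces of $\dom q$.

It remains to show that $p\le q$ on $\dom p$. Let $(y,t)\in\epis p$ and $(y,r)\in S$. Then $p(y)<(1-\lambda)t+\lambda r$ for all $0\le\lambda<1$. Letting $\lambda\to1$ gives $p(y)\le r$, as required.

iii)$\Rightarrow$iv). Apply Lemma \ref{le:quad} with $D=\dom q$, so that $C=\dom p$. The set
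\[
S=\conv\{(\nu(y),y,r):q(y)<r\}\subseteq\R^\rho\times\R^n\times\R
\]
is a nonempty convex $F_\sigma$ upper set. Lemma \ref{le:closed} provides a proper convex lsc function $\Phi_0$ on $\R\times(\R^\rho\times\R^n)$ with $P_{\Phi_0}=S$. Regard $(t,u)\in\R\times\R^\rho$ as the decision variable and put
\[
\Phi((t,u),y)=\Phi_0(t,(u,y))+\delta_O(u,y).
\]
This function is e-convex, since $\epi\Phi=\epi\Phi_0\cap(\R\times O\times\R)$.

A pair $(y,r)$ lies in the projection of $\epi\Phi$ exactly when there is $u$ with $(u,y)\in O$ and $(u,y,r)\in S$. If such a $u$ exists, then $y\in\dom p$ by Lemma \ref{le:quad} ii), and $q(y)<r$ by convexity of $\epis q$. Hence $p(y)<r$. Conversely, if $p(y)<r$, then $u=\nu(y)$ has both properties. Thus $\Phi$ is proper, $P_\Phi=\epis p$ and $p_\Phi=p$. We have used $\rho+1\le n(n+1)/2+1$ variables.

The implication iv)$\Rightarrow$i) is trivial.
\end{proof}

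\begin{example}\label{ex:disc}
For $A\subseteq T$, let $p_A$ be equal to $0$ on $B\setminus A$, to $1$ on $A$ and to $+\infty$ outside $B$. This function is convex. If it is obtained from $q$ by deleting faces, then $q=p_A$ on $B$, so
\[
T\setminus A=\{s\in T:(s,1/2)\in\epis q\}.
\]
Conversely, $\epis p_A$ is $F_\sigma$ (or analytic) whenever $T\setminus A$ is. Hence $p_A$ is the value function of an e-convex problem on a reflexive space if and only if $A$ is $G_\delta$. By Baire's theorem this fails when $A$ is countable and dense in $T$. By contrast, if the value $1$ is replaced with $+\infty$, the function is itself e-convex for every $A$.
\end{example}

\subsection{Projections and application to duality}

Suppose that $\delta_C=p_\Phi$ with $\Phi$ e-convex. Then
\begin{equation}\label{eq:level}
\{(x,y):\Phi(x,y)\le1\}\ \text{ is e-convex and its projection on $\R^n$ is } C.
\end{equation}
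This allows us to pass from functions to sets, and so to describe the set appearing in $(\overline{\rm C5})$.

\begin{theorem}\label{th:proj}
\begin{enumerate}
\item[i)] A nonempty convex set $C\subseteq\R^n$ is the projection of an e-convex subset of $X\times\R^n$, for some reflexive $X$, if and only if it is wholefaced in a convex $F_\sigma$ set. One can then take $\dim X=n(n+1)/2+1$.
\item[ii)] A nonempty convex upper set $P\subseteq\R^n\times\R$ equals $P_\Phi$, for some reflexive $X$ and some proper e-convex $\Phi$ on $X\times\R^n$, if and only if it is wholefaced in a convex $F_\sigma$ set. One can then take $\dim X=(n+1)(n+2)/2+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases necessity follows from Lemma \ref{le:whole} and Proposition \ref{pr:lsc}. For sufficiency in i), let $C$ be wholefaced in the convex $F_\sigma$ set $D$. Apply Theorem \ref{th:main} with $p=\delta_C$ and $q=\delta_D$, and then use \eqref{eq:level}.

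For sufficiency in ii), part i) gives an e-convex set $E\subseteq\R^k\times\R^n\times\R$ with projection $P$, where $k=(n+1)(n+2)/2+1$. Put $\Phi((x,s),y)=s+\delta_E(x,y,s)$. Its epigraph is defined by $(x,y,s)\in E$ and $s\le r$, so it is e-convex. Since $P$ is an upper set, $P_\Phi=P$.
\end{proof}

As in \cite[Sect.~3]{FGV}, consider the problem $(GP)$ of minimizing $\Phi(\cdot,0)$ and its dual $(GD_c)$. The latter maximizes $-p_\Phi^{\,c}(y^*,v^*,\alpha)$ over $y^*,v^*\in\R^n$ and $\alpha>0$, where $p_\Phi^{\,c}$ is the $c$-conjugate of $p_\Phi$. Strong, converse and total duality mean that the optimal values agree and that, respectively, the dual, the primal or both problems are solvable.

\begin{corollary}\label{co:dual}
Let $X$ be reflexive and let $\Phi:X\times\R^n\to\Ramp$ be proper and e-convex. There is a proper e-convex $\widetilde\Phi$ on $\R^k\times\R^n$, with $k=(n+1)(n+2)/2+2$, that has the same value function, the same dual problem $(GD_c)$ and the same set of parameters at which the infimum is attained. Each of strong duality, converse duality, total duality and $(\overline{\rm C5})$ holds for $\widetilde\Phi$ if and only if it holds for $\Phi$.
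\end{corollary}
\begin{proof}
By Theorem \ref{th:proj} we can choose $\widetilde\Phi$ with $P_{\widetilde\Phi}=P_\Phi$. This set determines $p_\Phi$, hence $(GD_c)$. The infimum at $y\in\dom p_\Phi$ is attained if and only if $p_\Phi(y)$ is finite and $(y,p_\Phi(y))\in P_\Phi$. Finally, $(\overline{\rm C5})$ is a condition on $P_\Phi$ alone.
\end{proof}

The criterion in Theorems \ref{th:main} and \ref{th:proj} can be tested on the set itself. For a nonempty convex set $C\subseteq\R^N$, put
\[
\vis C=\{d\in\R^N:(1-\lambda)c+\lambda d\in C\text{ for all }c\in C\text{ and }0\le\lambda<1\}.
\]

\begin{proposition}\label{pr:test}
The set $C$ is wholefaced in a convex $F_\sigma$ set if and only if $C\subseteq S\subseteq\vis C$ for some $F_\sigma$ set $S$. When $C$ is analytic, this fails if and only if there is a Cantor set $\Gamma$ such that $\Gamma\setminus C$ is countable, dense in $\Gamma$ and disjoint from $\vis C$.
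\end{proposition}
\begin{proof}
The set $\vis C$ is convex, being an intersection of affine preimages of $C$, and it is the largest convex set in which $C$ is wholefaced. The first assertion follows on replacing $S$ with $\conv S$.

If both $S$ and $\Gamma$ existed, then $\Gamma\setminus C=\Gamma\setminus S$ would be a countable dense $G_\delta$ subset of $\Gamma$, contrary to Baire's theorem. If $S$ does not exist, we use the Kechris--Louveau--Woodin theorem \cite[Th.~21.22]{Ke1995}. It states that if an analytic set $C$ is disjoint from a set $Z$, and every $F_\sigma$ set containing $C$ meets $Z$, then there is a Cantor set $\Gamma\subseteq C\cup Z$ with $\Gamma\cap Z$ countable and dense in $\Gamma$. Take $Z=\R^N\setminus\vis C$.
\end{proof}

\section{The number of decision variables}\label{se4}

According to Proposition \ref{pr:lsc}, lsc problems in one real variable already produce all the value functions of lsc problems on reflexive spaces. We now show that, for e-convex problems, every additional variable produces new value functions. The argument is based on the convex $F_\sigma$ set
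\[
H=\{(a,b)\in\R^2:b>0\}\cup\{(a,0):a>0\}.
\]
No linear function is positive on $H$, because positivity at $(a,1)$ for all $a$ forces the value $0$ at $(1,0)$. In particular, $H$ is not e-convex.

For a set $K$ of pairs $(x,y)$ we write $K(y)=\{x:(x,y)\in K\}$, and we put $\dim\emptyset=-1$.

\begin{lemma}\label{le:jump}
Let $K\subseteq\R^m\times\R^2$ be convex and let $E\subseteq K$ have projection $H$ on $\R^2$. Suppose that each point of $K\setminus E$ is a zero of an affine function that is nonnegative on $K$ and positive on $E$. Then $\dim K(0,0)<\dim K(0,1)$.
\end{lemma}
\begin{proof}
As $K(0,1)\neq\emptyset$, we may assume that $K(0,0)\ne\emptyset$ and, after a translation in $\R^m$, that $0\in\ri K(0,0)$. The origin lies in $K\setminus E$, so some linear function $w$ is nonnegative on $K$ and positive on $E$. Since $0\in\ri K(0,0)$, this function vanishes on $K(0,0)\times\{(0,0)\}$.

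Let $M=\spn K=\aff K$ and $M_0=M\cap(\R^m\times\{(0,0)\})$. The point $(0,1)$ is interior to the projection of $K$, so it is the projection of a point of $\ri K$ \cite[Th.~6.6]{R1970}. Consequently
\[
\dim K(0,1)=\dim M_0\ge\dim K(0,0).
\]
If equality held, $K(0,0)\times\{(0,0)\}$ would span $M_0$, and $w$ would vanish on $M_0$. The restriction of $w$ to $M$ would then factor through the projection on $\R^2$. This would give a linear function positive on $H$, which is impossible.
\end{proof}

We want this jump of dimension to occur at every step of a long chain of faces. It cannot be forced directly, since deleting a face also deletes all the smaller ones. We therefore take a continuum of copies of the chain, test at most one step in each copy, and choose the steps by a diagonal argument.

\begin{lemma}\label{le:diag}
For every $m\ge1$ there are pairwise disjoint Borel sets $A_0,\dots,A_{m-1}\subseteq T$ with the following property. Whenever $G_0,\dots,G_{m-1}\subseteq T$ are $G_{\delta\sigma}$ sets and $T=\bigcup_j(A_j\cup G_j)$, one has $A_j\cap G_j\neq\emptyset$ for some $j$.
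\end{lemma}
\begin{proof}
Fix a Cantor set $\Gamma\subseteq T$ and let $Z=\{0,\dots,m-1\}\times T$. By \cite[Th.~22.3]{Ke1995} there is a $G_{\delta\sigma}$ set $W\subseteq\Gamma\times Z$ such that every $G_{\delta\sigma}$ subset of $Z$ is the section of $W$ at some $s\in\Gamma$. Put
\[
W_j=\{s\in\Gamma:(s,(j,s))\in W\},\qquad A_j=W_j\setminus\bigcup_{i<j}W_i.
\]
Given the sets $G_j$, choose $s\in\Gamma$ whose section is $\bigcup_j\{j\}\times G_j$. Then, for each $j$, we have $s\in W_j$ if and only if $s\in G_j$. Since $s$ lies in some $A_j\cup G_j$, it lies in some $W_j$. For the least such $j$ we get $s\in A_j\cap G_j$.
\end{proof}

\begin{theorem}\label{th:lower}
For every $k\ge1$ there is a convex Borel set $C\subseteq\R^{2k}$ such that
\[
\delta_C\in\cE_{2k}(\R^k)\setminus\cE_{2k}(\R^{k-1}).
\]
It is obtained from a convex $F_\sigma$ set by deleting a family of faces of rank $k-1$. Hence the bound $\rho(\cF)+1$ in Theorem \ref{th:main} is attained for every value of the rank.
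\end{theorem}
\begin{proof}
For $k=1$ take $C=H$ and $\cF=\emptyset$. Assume now that $m=k-1\ge1$.

Let $L\subseteq\R^{2m}$ consist of $0$ and of the vectors whose last nonzero coordinate is positive. This is a convex $F_\sigma$ cone. With $e_1,\dots,e_{2m}$ the canonical basis, put
\[
F_j=L\cap\spn\{e_1,\dots,e_{2j}\},\qquad z_j=e_2+e_4+\dots+e_{2j}\qquad(0\le j\le m),
\]
so that $F_0=\{0\}$ and $z_0=0$. Each $F_j$ is a face of $L$, because last nonzero coordinates cannot cancel in a sum of elements of $L$. Take the sets $A_j$ of Lemma \ref{le:diag} and define
\[
C=(B\times L)\setminus\bigcup_{j=0}^{m-1}(A_j\times F_j)\subseteq\R^2\times\R^{2m}.
\]
This Borel set results from $B\times L$ by deleting the faces $\{s\}\times F_j$ with $s\in A_j$. They give at most $m$ different projectors, so their rank is at most $m$. By Lemma \ref{le:whole} and Theorem \ref{th:main}, $C$ is convex and $\delta_C\in\cE_{2k}(\R^{m+1})$. It remains to prove that $m$ variables do not suffice, which also shows that the rank is exactly $m$.

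Suppose that they do. By \eqref{eq:level}, $C$ is the projection of an e-convex set $E\subseteq\R^m\times\R^{2k}$. Put
\[
K=\cl E,\qquad d_j(s)=\dim K(s,z_j)\qquad(s\in T,\ 0\le j\le m).
\]

\emph{Step 1: every nonempty fibre $K(y)$ has dimension at least one.}
The point $\bar y=(0,-e_1)$ is the limit of the points $y_i=(0,-e_1+e_2/i)\in C$. It is not in the projection of $K$. Indeed, $C$ is wholefaced in that projection, while $(0,e_1)\in C$ and $(0,-e_1/2)\notin C$. Choose $x_i\in K(y_i)$. As $K$ is closed, $|x_i|\to\infty$. Any cluster point of $(x_i,y_i)/|x_i|$ has the form $(h,0)$ with $|h|=1$ and is a recession direction of $K$ \cite[Th.~8.2]{R1970}. So every nonempty fibre contains a half-line.

\emph{Step 2: if $s\in A_j$, then $d_j(s)<d_{j+1}(s)$.}
Since the sets $A_i$ are disjoint, the section of $C$ at $s$ is $L\setminus F_j$. Therefore the point
\[
y(a,b)=(s,\ z_j+ae_{2j+1}+be_{2j+2})
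\]
lies in $C$ if and only if $(a,b)\in H$. By the even convexity of $E$, the preimages of $E$ and $K$ under the affine map $(x,a,b)\mapsto(x,y(a,b))$ satisfy the hypotheses of Lemma \ref{le:jump}. The claim follows, as $y(0,0)=(s,z_j)$ and $y(0,1)=(s,z_{j+1})$.

\emph{Step 3: the sets $G_j=\{s\in T:d_j(s)\ge d_{j+1}(s)\}$, $0\le j<m$, are $G_{\delta\sigma}$.}
For $d\ge0$, consider the tuples $(s,x_0,\dots,x_d)$ in which $s\in T$ and the $x_i$ are affinely independent points of $K(s,z_j)$. They form the intersection of a closed and an open subset of a Euclidean space, so their projection $\{d_j\ge d\}$ is $F_\sigma$. Hence
\[
G_j=\bigcup_{d=-1}^{m}\big(\{d_j\ge d\}\cap\{d_{j+1}\le d\}\big)
\]
is a finite union of intersections of an $F_\sigma$ set with a $G_\delta$ set.

To conclude, let $s\in T\setminus\bigcup_jA_j$. All the points $(s,z_j)$ lie in $C$, so by Step 1 the $m+1$ numbers $d_0(s),\dots,d_m(s)$ belong to $\{1,\dots,m\}$. They cannot increase strictly, so $s$ lies in some $G_j$. Thus $T=\bigcup_j(A_j\cup G_j)$, whereas $A_j\cap G_j=\emptyset$ for all $j$ by Step 2. In view of Step 3, this contradicts Lemma \ref{le:diag}.
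\end{proof}

\begin{corollary}\label{co:kappa}
Let $\kappa(n)$ be the least $k$ such that $\cE_n(X)\subseteq\cE_n(\R^k)$ for every reflexive $X$. Then
\[
\lfloor n/2\rfloor\le\kappa(n)\le n(n+1)/2+1.
\]
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:main} and \ref{th:lower}. For $n=2k+1$ use $C\times\R$, and note that fixing the last parameter turns a representation of $\delta_{C\times\R}$ into one of $\delta_C$.
\end{proof}

\section{Value functions on nonreflexive spaces}\label{se5}

We shall use the following result of Singer and Pe\l czy\'nski \cite{Si1962,Pe1962}: every nonreflexive Banach space $X$ contains a bounded basic sequence $(b_i)$ for which some $f\in X^*$ satisfies $f(b_i)=1$ for all $i$. It allows us to place the probability measures on $\N^\N$ inside $X$ as a closed convex set, and leads to a counterpart of Lemma \ref{le:closed}.

\begin{lemma}\label{le:analytic}
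Let $X$ be nonreflexive. Every nonempty convex analytic upper set $S\subseteq\R^N\times\R$ equals $P_\Phi$ for some proper convex lsc function $\Phi:(X\times\R)\times\R^N\to\Ramp$.
\end{lemma}
\begin{proof}
Index the basic sequence above by the finite sequences $\sigma$ of natural numbers, including the empty one. Let $|\sigma|$ be the length of $\sigma$ and $[\sigma]\subseteq\N^\N$ the set of its infinite extensions. For a Borel probability measure $\mu$ on $\N^\N$, put
\[
x_\mu=\sum_\sigma2^{-|\sigma|-1}\mu([\sigma])\,b_\sigma.
\]
The coefficients add up to $1$, so the series converges absolutely and $f(x_\mu)=1$.

We claim that if $x_{\mu_i}\to x$ in norm, then $\mu_i$ converges weakly to a probability measure $\mu$ with $x=x_\mu$. The coefficient functionals of a basic sequence are continuous on its closed span. Hence the limits $m_\sigma=\lim_i\mu_i([\sigma])$ exist, and $x=\sum_\sigma2^{-|\sigma|-1}m_\sigma b_\sigma$, the sum being taken in the order of the basis. Fatou's lemma gives
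\[
\sum_{|\sigma|=l}m_\sigma\le1\quad\text{for all }l,\qquad\qquad
\sum_{a\in\N}m_{\sigma a}\le m_\sigma\quad\text{for all }\sigma,
\]
where $\sigma a$ is $\sigma$ followed by $a$. Since $\sum_\sigma2^{-|\sigma|-1}m_\sigma=f(x)=1$, the inequalities of the first kind are equalities. Summing those of the second kind over $|\sigma|=l$ shows that they are equalities too. Kolmogorov's extension theorem now provides $\mu$ with $\mu([\sigma])=m_\sigma$, so $x=x_\mu$. Every open set $G\subseteq\N^\N$ is a countable disjoint union of sets $[\sigma]$, whence $\mu(G)\le\liminf_i\mu_i(G)$. The portmanteau theorem proves the claim.

Let $\varphi:\N^\N\to S$ be continuous and onto, and define
\[
K=\Big\{\Big(x_\mu,\ t,\ \int\varphi\,d\mu\Big):\ \mu\text{ a probability measure},\ \int(1+|\varphi|^2)\,d\mu\le t<+\infty\Big\}.
\]
This set is convex, and $|z|\le t$ for all $(x,t,z)\in K$. To see that it is closed, let $(x_{\mu_i},t_i,z_i)\to(x,t,z)$ with terms in $K$, and take $\mu$ from the claim. The laws of $\varphi$ under $\mu_i$ converge weakly to its law under $\mu$ and have bounded second moments. Therefore $\int(1+|\varphi|^2)\,d\mu\le t$ and, by uniform integrability, $z=\int\varphi\,d\mu$.

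Dirac measures show that the projection of $K$ on $\R^{N+1}$ contains $S$. The opposite inclusion is the familiar fact that the mean of an integrable random vector with values in a finite-dimensional convex set lies in that set. (Otherwise the set lies on one side of a hyperplane through the mean, the vector lies in this hyperplane almost surely, and induction on the dimension gives a contradiction.) The last paragraph of the proof of Lemma \ref{le:closed} now turns $K$ into the required function.
\end{proof}

\begin{theorem}\label{th:nonrefl}
Let $X$ be nonreflexive and let $p:\R^n\to\Ramp$ be convex with nonempty domain.
\begin{enumerate}
\item[i)] If $\epis p$ is analytic, then $p\in\cL_n(X)$.
\item[ii)] If $p$ is obtained by deleting faces from a convex function with analytic strict epigraph, then $p\in\cE_n(X)$.
\end{enumerate}
If $X$ is also separable, both converse statements hold.
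\end{theorem}
\begin{proof}
For every $k$, the space $X$ is isomorphic to $X_0\times\R^k$ with $X_0$ nonreflexive. Taking $k=1$ and applying Lemma \ref{le:analytic} to $X_0$ and $\epis p$ gives i).

For ii), take $k=\rho(\cF)+1$ and follow the proof of iii)$\Rightarrow$iv) in Theorem \ref{th:main}. The set $S$ defined there is now analytic, so Lemma \ref{le:analytic} supplies $\Phi_0$, with first variable in $X_0\times\R$ instead of $\R$. The rest of the argument is unchanged.

If $X$ is separable, closed subsets of $X\times\R^{n+1}$ are Polish and so have analytic projections. Together with \eqref{eq:strict}, this gives the converse of i). It also shows that the set $D$ in the proof of i)$\Rightarrow$ii) in Theorem \ref{th:main} is analytic. That proof and the proof of ii)$\Rightarrow$iii), read with ``analytic'' in place of ``$F_\sigma$'', give the converse of ii).
\end{proof}

A single function of two parameters thus detects reflexivity, with no separability assumption.

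\begin{corollary}\label{co:refl}
Let $A\subseteq T$ be countable and dense, and let $p_A$ be as in Example \ref{ex:disc}. For a Banach space $X$, the following statements are equivalent:
\begin{enumerate}
\item[i)] $X$ is reflexive;
\item[ii)] $\cE_2(X)\subseteq\cE_2(\R^4)$;
\item[iii)] $p_A\notin\cE_2(X)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{th:main} gives i)$\Rightarrow$ii), and Example \ref{ex:disc} gives ii)$\Rightarrow$iii). As $\epis p_A$ is Borel, Theorem \ref{th:nonrefl} gives iii)$\Rightarrow$i).
\end{proof}

Write $\cE(X)=\bigcup_{n\ge1}\cE_n(X)$. The preceding results combine into the following classification.

\begin{theorem}\label{th:class}
Two separable Banach spaces satisfy $\cE(X)=\cE(X')$ if and only if they have the same finite dimension, or are both infinite-dimensional and reflexive, or are both nonreflexive. The resulting classes form the chain
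\[
\cE(\{0\})\subsetneq\cE(\R)\subsetneq\cE(\R^2)\subsetneq\dots\subsetneq\bigcup_{k}\cE(\R^k)=\cE(\ell^2)\subsetneq\cE(\ell^1).
\]
\end{theorem}
\begin{proof}
By Theorem \ref{th:main}, $\cE(X)=\bigcup_k\cE(\R^k)$ for every infinite-dimensional reflexive $X$. By Theorem \ref{th:nonrefl}, all separable nonreflexive spaces give one and the same class, which contains this union. The inclusions are strict by Theorem \ref{th:lower} and Corollary \ref{co:refl}.
\end{proof}

\begin{remark}
Separability cannot be dropped. If $T\setminus A$ is not analytic, Example \ref{ex:disc} and Theorems \ref{th:main} and \ref{th:nonrefl} show that $p_A$ arises from no separable space. On the other hand, $\cL_n(\ell^1(\R))$ contains every convex function with nonempty domain. To see this, take an arbitrary nonempty convex upper set $S$ and any surjection $\varphi:\R\to S$. Define $K$ as in Lemma \ref{le:analytic}, with $\mu$ ranging over the probability vectors of $\ell^1(\R)$ and $x_\mu=\mu$. Norm convergence of $\mu_i$ implies weak convergence of the laws of $\varphi$, so the same proof shows that $K$ is closed and projects onto $S$.
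\end{remark}

\section{Final remarks and future work}\label{se6}

For lsc problems with finitely many parameters, a nonzero separable decision space influences the class of value functions only through its reflexivity. Even convexity adds the freedom to delete faces of the domain, and with it a strict dependence on the dimension. Corollary \ref{co:dual} shows that, for such problems on reflexive spaces, any example or counterexample concerning strong, converse or total duality can be found in finite dimensions.

Although the number of variables in Theorem \ref{th:main} is optimal in terms of the rank of the deleted faces, we have not determined its growth in terms of $n$ alone. Corollary \ref{co:kappa} places $\kappa(n)$ between a linear and a quadratic function. A superlinear lower bound would need an idea beyond Section \ref{se4}, since a chain of faces in $\R^n$ has at most $n+1$ members.

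Infinite-dimensional parameter spaces are a second open direction. Parts i) and ii) of Lemma \ref{le:whole} still give a necessary condition there. However, Lemma \ref{le:quad} relies on the affine hull of a face being closed, so we do not know the right sufficient condition.

\end{document}
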